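Claude

*Autonomous unpublished manuscript*

Article

# Pixel Edges and Stagnation in Pixel Super-Resolution Phase Retrieval with Random Masks: An Analysis via Möbius Transformations

**Abstract:** Pixel super-resolution (PSR) phase retrieval minimizes a nonconvex loss built from binned intensities. We ask whether binning creates traps that no number of random masks can remove, and find that the answer depends on the pixel edges. The data are noiseless and the mask entries are independent. For a pure phase sample, reconstructed as such in a periodic model with phase masks, sharp square pixels create no persistent traps at any binning factor: all barriers of the amplitude loss tend to zero as the sensor size and the number of masks grow. In the same setting, with at least 2 × 2 binning, arbitrarily weak and perfectly calibrated crosstalk creates a persistent trap that projected Wirtinger flow without momentum never leaves. For sharp binning along one axis and the mean intensity loss, there is no barrier for any sample at any Fresnel distance, provided that the amplitude is known, the masks have normalized fourth moment at least two, or the residual is centered. This last result rests on a theorem of independent interest: Kuramoto networks with inverse-square coupling synchronize globally on every finite point set in dimension at most four, and the exponent two is optimal.

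**Keywords:** phase retrieval; pixel super-resolution; optimization landscape; pixel crosstalk; Kuramoto model; Toeplitz determinant

## 1. Introduction

Lensless on-chip microscopes can resolve features smaller than a sensor pixel by combining several coded exposures. Gao, Yang, and Cao [1,2] model each pixel as a weighted sum of subpixel intensities and fit the data by proximal gradient steps. They prove that the iteration without momentum converges to a stationary point. They take the weights to be uniform, and mention calibration as a way to improve the model.

The global theory of phase retrieval has mostly concerned unbinned data. With enough Gaussian measurements, the intensity loss has no spurious local minima [3]. For coded diffraction patterns [4], convex recovery succeeds at the optimal sampling rate [5], and a benign landscape has been established for an overparameterized loss [6]. Super-resolution from one-bit coded patterns was studied in [7].

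Phase retrieval is also related to synchronization [8]. Rings of locally coupled oscillators have stable twisted states [9], whereas sufficiently dense networks [10,11] and good expanders [12] synchronize globally. Nevertheless, these criteria do not settle the PSR problem. As shown below, binning makes the coupling between sample points increasingly local, so one might expect traps at large binning factors. We know of no earlier analysis of this question.

In this work, we show that sharp pixels lie exactly on the borderline. Their edges produce an inverse-square coupling, and Möbius transformations then provide a way out of every candidate trap in the settings described in the abstract. Rounding the edges closes this exit. The use of conformal deformations goes back to Hersch [13] and, for the instability of harmonic maps, to Xin [14]. The conformal structure of the continuum inverse-square energy is also well known [15]. The new ingredients are a maximum principle for arbitrary finite networks and a superharmonicity property of block Toeplitz determinants, which handles the non-polynomial loss of [1].

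## 2. Problem Formulation

### 2.1. Forward Model

The sample $x\in\mathbb C^n$ occupies sites $t_a\in\mathbb R^2$, whose first coordinates are denoted by $\tau_a$. A mask $m$ has independent, identically distributed, rotation-invariant complex entries with $\mathbb E|m_a|^2=1$ and $\kappa=\mathbb E|m_a|^4<\infty$. Phase masks have $\kappa=1$, and Gaussian speckle has $\kappa=2$. For an estimate $z$, the field and the reading of the pixel at position $j$ are

$$g_z(p)=\frac1{\sqrt n}\sum_a m_az_ae^{-ip\cdot t_a},\qquad Y_j(z)=\int|g_z(j+p)|^2\,dw(p). \tag{1}$$

The probability measure $w$ is the pixel response, and it is known to the algorithm. After rescaling, Equation (1) covers Fresnel propagation at any distance, because the quadratic phase on the sample side can be absorbed into the mask.

### 2.2. Losses and Barriers

With $K$ independent masks and $d$ pixels, the amplitude loss of [1] is, up to a constant factor,

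$$F_K(z)=\frac1{Kd}\sum_{k,j}\Big(\sqrt{Y_{kj}(z)}-\sqrt{Y_{kj}(x)}\Big)^2. \tag{2}$$

We also consider the mean intensity loss and its centered version:

$$L(z)=\mathbb E\big(Y_j(z)-Y_j(x)\big)^2,\qquad L_c(z)=\operatorname{Var}\big(Y_j(z)-Y_j(x)\big).$$

By rotation invariance, the joint law of $Y_j(z)$ and $Y_j(x)$ does not depend on $j$.

For a continuous loss $\Phi$ on a feasible set, the *barrier* at $z$ is

$$B_\Phi(z)=\inf_{\pi}\ \max_{z'\in\pi}\ \Phi(z')-\Phi(z), \tag{3}$$

where $\pi$ ranges over feasible continuous paths from $z$ to $\{e^{i\theta}x:\theta\in\mathbb R\}$. A false local minimizer that is strict up to global phase has a positive barrier. Unlike the absence of local minima [16], barriers are stable under perturbation:

$$|B_\Phi-B_{\Phi'}|\le2\sup|\Phi-\Phi'|. \tag{4}$$

## 3. Landscape Analysis

### 3.1. Phase Synchronization

Put $W_{ab}=|\int e^{-ip\cdot(t_a-t_b)}dw(p)|^2$. Expanding the fourth moments of the mask gives

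$$n^2L(z)=\sum_{a\ne b}W_{ab}|z_a\bar z_b-x_a\bar x_b|^2+(\kappa-1)\sum_a\big(|z_a|^2-|x_a|^2\big)^2+\big(\|z\|^2-\|x\|^2\big)^2. \tag{5}$$

The formula for $n^2L_c$ omits the last term. If the moduli $|z_a|$ are fixed and $\theta_a$ denotes the phase error, either expression is a constant plus four times the Kuramoto energy

$$E(\theta)=\sum_{a<b}J_{ab}\big(1-\cos(\theta_a-\theta_b)\big), \tag{6}$$

with $J_{ab}=|z_ax_a|\,|z_bx_b|\,W_{ab}$. The first theorem concerns such energies and needs neither density nor expansion. All proofs are given in the Supplementary Materials below.

**Synchronization Theorem 1.** *Let $t_1,\dots,t_n\in\mathbb R^4$ be distinct, let $\mu_a>0$, and let $f_1,\dots,f_n$ be affinely independent points of a Euclidean space. If*

$$J_{ab}=\mu_a\mu_b\frac{\|f_a-f_b\|^2}{\|t_a-t_b\|^2}, \tag{7}$$

*then every critical point of $E$ with positive semidefinite Hessian has all $e^{i\theta_a}$ equal. In particular, this holds for $J_{ab}=\|t_a-t_b\|^{-\alpha}$ with $0<\alpha\le2$. For each $\alpha>2$, it fails on all regular polygons with sufficiently many vertices.*

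By the standard argument recalled in [12], the conclusion implies that the gradient flow synchronizes from almost every initial state.

### 3.2. Binning along One Axis

For a sharp one-dimensional pixel, $W_{ab}$ is a ratio of squared distances. This leads to an exact result at every finite size.

**Landscape Theorem 2.** *Let $w$ be uniform on $\{0,\dots,s-1\}\times\{0\}$ or on $[0,\Delta]\times\{0\}$. For arbitrary sites and every $x\in\mathbb C^n$, the barrier vanishes identically for:*

*(a) $L$ on $\{z:|z_a|=|x_a|\text{ for all }a\}$;*

*(b) $L$ on $\mathbb C^n$, if $\kappa\ge2$;*

*(c) $L_c$ on $\mathbb C^n$.*

## 4. Results for Square Pixels

### 4.1. System Configuration

We now take $n=N^2$ sites on the grid $\frac{2\pi}N\{0,\dots,N-1\}^2$ and use phase masks. The pixels are located at $s\{0,\dots,N/s-1\}^2$, where $s$ divides $N$, so the down-sampling ratio is $\sigma=s^2$. The response is $w=w_1\otimes w_1$, where $w_1$ is the uniform distribution on $\{0,\dots,s-1\}$ convolved with $(\eta,1-2\eta,\eta)$. Thus $\eta=0$ gives the uniform weights of [1], and $\eta>0$ describes crosstalk.

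This is the periodic model of [1] without cropping or mask smoothing, at the paraxial distance where propagation is a discrete Fourier transform between two chirps. Except in Proposition 5, both the sample and the estimate belong to

$$\mathcal P=\{z\in\mathbb C^n:|z_a|=1\text{ for all }a\}.$$

In the framework of [1], the regularizer is then the indicator function of $\mathcal P$.

### 4.2. Sharp Pixels

**Landscape Theorem 3.** *Let $\eta=0$, $s\ge1$, and $0<\varepsilon\le1$. There are $N_0(s,\varepsilon)$ and an absolute constant $C$ with the following property. If $N\ge N_0$, $K\ge C\varepsilon^{-2}\log(2/\varepsilon)$, and $x\in\mathcal P$, then with probability at least $1-e^{-n}$ the barrier of $F_K$ on $\mathcal P$ is at most $\varepsilon$ at every point.*

For large $N$ and $K$, the loss is at most of order $1/\sigma$, so $\varepsilon$ should be chosen small on that scale.

### 4.3. Crosstalk and Absorption

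Let $z^\circ_a=e^{i\tau_a}x_a$ be the sample with one extra turn of phase across the field of view. By *projected Wirtinger flow* we mean the iteration of [1] without momentum,

$$z\leftarrow\operatorname{proj}_{\mathcal P}\big(z-\gamma\nabla(\tfrac n2F_K)(z)\big),\qquad 0<\gamma\le2.$$

Here $\nabla$ is the Wirtinger gradient, or a subgradient at nonsmooth points. The scaling and the range of step sizes are those of [1].

**Stagnation Theorem 4.** *Let $s\ge2$ and $0<\eta\le1/3$. There are positive constants $c,r,N_0,K_0$, depending only on $s$ and $\eta$, with the following property. If $N\ge N_0$, $K\ge K_0$, and $x\in\mathcal P$, then with probability at least $1-e^{-n}$ every $z\in\mathcal P$ with $\|z-z^\circ\|\le r\sqrt n$ satisfies:*

*(a) the barrier of $F_K$ on $\mathcal P$ at $z$ is at least $c$;*

*(b) every iterate $z'$ of projected Wirtinger flow started at $z$ has $|x^{\mathsf H}z'|\le n/10$.*

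Absorption can also create traps, so Theorem 2 does not extend to square pixels.

**Proposition 5.** *Let $\eta=0$, $s\ge2$, and $N\ge4s$, and let $x$ be the indicator of the diagonal of the grid. Up to global phase, $z^\circ$ is a strict local minimizer of $L$ on $\{z:|z_a|=|x_a|\text{ for all }a\}$.*

## 5. Conclusions

The subpixel weights can decide whether PSR phase retrieval has persistent traps. For pure phase samples in the periodic model, uniform weights leave none at any binning factor, while arbitrarily weak crosstalk combined with binning creates one. Simulations with uniform weights therefore test a borderline case.

Small barriers do not imply fast convergence or exclude shallow local minima at finite $K$, and our thresholds $N_0$ are not explicit. We have not treated momentum, total variation regularization, or the amplitude loss with unknown sample amplitude.

## Supplementary Materials

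### S1. Proof of Theorem 1

Assume $n\ge2$ and put $v_a=\mu_ae^{i\theta_a}$. Applied to each coordinate, the Hessian condition gives

$$Q(\phi):=\sum_{a\ne a'}J_{aa'}\cos(\theta_a-\theta_{a'})\|\phi_a-\phi_{a'}\|^2\ge0$$

for all vectors $\phi_a$. For $\zeta\in\mathbb R^4\setminus\{t_1,\dots,t_n\}$ and $1\le b\le n$, define

$$c_a=\frac{v_a}{\|t_a-\zeta\|^2},\qquad h_0(\zeta)=\sum_ac_a,\qquad h_b(\zeta)=\sum_{a\ne b}c_a\|f_a-f_b\|^2.$$

These functions are harmonic, and $h_b$ is also harmonic at $t_b$.

*Step 1: the functions do not vanish.* Choose the inversion $\phi_a=(t_a-\zeta)/\|t_a-\zeta\|^2$, for which

$$\|\phi_a-\phi_{a'}\|^2=\frac{\|t_a-t_{a'}\|^2}{\|t_a-\zeta\|^2\|t_{a'}-\zeta\|^2}.$$

For every $b$,

$$0\le Q(\phi)=\sum_{a,a'}c_a\bar c_{a'}\|f_a-f_{a'}\|^2=2\operatorname{Re}(h_b\bar h_0)-2\Big\|\sum_ac_a(f_a-f_b)\Big\|^2.$$

The last norm is positive by affine independence. Hence $\operatorname{Re}(h_b\bar h_0)>0$. Taking $\phi_a=t_a$ gives the same inequality for the limits of $\|\zeta\|^2h_b$ and $\|\zeta\|^2h_0$ at infinity.

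*Step 2: $h_b(t_b)$ is a positive multiple of $v_b$.* We have

$$\bar v_bh_b(t_b)=\sum_{a\ne b}J_{ab}e^{i(\theta_a-\theta_b)}.$$

This is real by criticality, and it equals a diagonal entry of the Hessian. Suppose that it is zero. Then the whole row of the Hessian vanishes, so $e^{i(\theta_a-\theta_b)}=\pm i$ for every $a\ne b$. Criticality forces both signs to occur. The indicator of one sign class then has $Q<0$, a contradiction.

*Step 3: the maximum principle.* By Steps 1 and 2, $h_0/|h_0|$ and $h_b/|h_b|$ extend continuously to the sphere $\mathbb R^4\cup\{\infty\}$, with value $e^{i\theta_a}$ at every $t_a$. The sphere is simply connected, so they have continuous real arguments $\psi_0$ and $\psi_b$, which can be chosen with $|\psi_b-\psi_0|<\pi/2$. Consequently $\psi_b(t_a)=\psi_0(t_a)$ for all $a,b$.

Choose $b$ to maximize $\psi_0(t_b)$, and let $M=\max\psi_b$. If $M$ is attained at some $t_a$, it is also attained at $t_b$. It is therefore attained at a point $\zeta_0$ that is not a pole of $h_b$. The harmonic function $H=\operatorname{Im}(e^{-iM}h_b)$ is nonpositive near $\zeta_0$.

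If $\zeta_0$ is finite, then $H(\zeta_0)=0$, so $H$ vanishes nearby. If $\zeta_0=\infty$, then $H=\sum_a\gamma_a\|t_a-\zeta\|^{-2}$ with $\sum_a\gamma_a=0$. Its mean over every large sphere about the origin is then zero, so $H$ vanishes near infinity. In both cases $H\equiv0$ by analyticity. Thus $\sin(\psi_b-M)\equiv0$, so $\psi_b\equiv M$ and all the phases agree.

*Step 4: power laws.* For $0<\alpha<2$, Schoenberg's theorem [17] provides affinely independent points with $\|f_a-f_b\|^2=\|t_a-t_b\|^{2-\alpha}$. For $\alpha=2$, take a regular simplex.

On the regular $n$-gon, put $\varphi_l=2\pi l/n$. The state $\theta_l=\varphi_l$ is critical. Apart from the global phase mode, its Hessian eigenvalues are a positive constant times

$$\sum_{l=1}^{n-1}(1-\cos\varphi_l)^{-\alpha/2}\cos\varphi_l\,(1-\cos k\varphi_l),\qquad1\le k\le n-1.$$

At $\alpha=2$ the sum equals $k(n-k)-n$. This is positive for $2\le k\le n-2$ when $n\ge5$, and equals $-1$ for $k=1,n-1$. Every summand is nondecreasing in $\alpha$. For fixed $\alpha>2$ and $k=1,n-1$, each summand with $\cos\varphi_l\le-1/2$ increases by at least a positive constant. All these eigenvalues are therefore positive for large $n$. ∎

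### S2. Proof of Theorem 2

For the two responses, $W_{ab}$ equals, respectively,

$$\frac{|e^{is\tau_a}-e^{is\tau_b}|^2}{s^2|e^{i\tau_a}-e^{i\tau_b}|^2}\qquad\text{and}\qquad\frac{|e^{i\Delta\tau_a}-e^{i\Delta\tau_b}|^2}{\Delta^2|\tau_a-\tau_b|^2},$$

extended by continuity. The coupling in Equation (6) is thus a limit of couplings (7). To see this, perturb the $\tau_a$ to make the denominators nonzero, make $\mu_a=|z_ax_a|$ positive, and append to $f_a$ a small multiple of the $a$-th basis vector of $\mathbb R^n$.

For a coupling (7), each component of an open sublevel set of $E$ contains a local minimizer, which is synchronized by Theorem 1. These energies have zero barrier, and by Equation (4) so does their limit. We can therefore align all phases at fixed moduli $r_a=|z_a|$ with an arbitrarily small rise of the loss. This proves (a).

For (b), consider Equation (5) with aligned phases as a function of $\rho_a=r_a^2$. Up to affine terms, it is

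$$\rho^{\mathsf T}\big(W+(\kappa-2)I\big)\rho+\Big(\sum_a\rho_a\Big)^2-2\sum_{a\ne b}W_{ab}|x_ax_b|\sqrt{\rho_a\rho_b}.$$

The matrix $W$ is the entrywise product of a positive semidefinite matrix and its conjugate, so it is positive semidefinite. The loss is therefore convex in $\rho$, and it is nonincreasing along the segment to its minimizer $(|x_a|^2)_a$.

For (c), follow $r_a^{1-\lambda}|x_a|^\lambda$ for $0\le\lambda\le1$. Every product of two moduli moves monotonically to $|x_ax_b|$, so every term of $L_c$ is nonincreasing. If some moduli vanish, add $\varepsilon$ to all $r_a$ and $|x_a|$ and let $\varepsilon\to0$. The paths stay in a bounded set, on which the losses converge uniformly. ∎

### S3. The Large-Sensor Limit

Let $\mathbb T$ be the unit circle with normalized measure, and let $\Omega=\operatorname{supp}w$. For a function $u$ on $\mathbb T^2$ with $|u|\le1$, the matrix of Fourier coefficients

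$$T(u)=[\hat u(p-q)]_{p,q\in\Omega}$$

is a contraction. For $z\in\mathcal P$, let $u_z$ equal $z_a\bar x_a$ on the grid cell centered at $t_a$.

For any contraction $T$, let $g,g'\in\mathbb C^\Omega$ be jointly circular Gaussian vectors with identity covariances and $\mathbb E\,g'g^{\mathsf H}=T$. Set

$$X=\sum_pw_p|g_p|^2,\qquad X'=\sum_pw_p|g'_p|^2,\qquad\mathcal F(T)=\mathbb E\big(\sqrt X-\sqrt{X'}\big)^2.$$

The function $\mathcal F$ is continuous on the compact set of contractions.

**Lemma S1.** *Let $0<\varepsilon\le1$, $N\ge N_0(w,\varepsilon)$, $K\ge C\varepsilon^{-2}\log(2/\varepsilon)$, and $x\in\mathcal P$. With probability at least $1-e^{-n}$,*

$$\sup_{z\in\mathcal P}|F_K(z)-\mathcal F(T(u_z))|\le\varepsilon.$$

*Proof.* For large $N$, the fields $g_x$ and $g_z$ on $\Omega$ have identity covariances, zero pseudo-covariances, and cross-covariance $T(u_z)+O(1/N)$. They are sums of independent vectors of size $O(n^{-1/2})$ and have bounded fourth moments. Along any sequence with $N\to\infty$ and $T(u_z)\to T$, the central limit theorem and uniform integrability give $\mathbb EF_K(z)\to\mathcal F(T)$. By compactness, $\mathbb EF_K(z)-\mathcal F(T(u_z))\to0$ uniformly in $x$ and $z$.

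The pixel responses sum to a constant, so Parseval's identity gives $d^{-1}\sum_jY_j(z)=n^{-1}\sum_a|m_az_a|^2$. Each $\sqrt{Y_j}$ is a seminorm of $(m_az_a)_a$. It follows that $F_K$ is $4n^{-1/2}$-Lipschitz in $z\in\mathcal P$ and $8(Kn)^{-1/2}$-Lipschitz in the masks.

A uniform phase is a Lipschitz image of a standard Gaussian variable. Gaussian concentration therefore bounds the probability of a deviation $\varepsilon/4$ from the mean at a fixed $z$ by $2e^{-cKn\varepsilon^2}$. A union bound over an $(\varepsilon\sqrt n/32)$-net of $\mathcal P$, of size $(C'/\varepsilon)^n$, completes the proof. ∎

For $\alpha>0$, put $D_\alpha=\operatorname{diag}\big(\alpha w_p/(1+\alpha w_p)\big)$. A Gaussian integral gives

$$\mathbb Ee^{-\alpha X-\beta X'}=\frac{e^{G(T)}}{\prod_p(1+\alpha w_p)(1+\beta w_p)},\qquad G(T)=-\log\det\big(I-D_\beta TD_\alpha T^{\mathsf H}\big)\ge0.$$

Using $\sqrt X=(4\pi)^{-1/2}\int_0^\infty(1-e^{-\alpha X})\alpha^{-3/2}d\alpha$ to compute the covariance of $\sqrt X$ and $\sqrt{X'}$, we obtain

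$$\mathcal F(T)=2\operatorname{Var}\sqrt X-2\int\big(e^{G(T)}-1\big)d\nu,\qquad d\nu=\frac{(\alpha\beta)^{-3/2}\,d\alpha\,d\beta}{4\pi\prod_p(1+\alpha w_p)(1+\beta w_p)}. \tag{S1}$$

### S4. Proof of Theorem 3

For $|\zeta|<1$, write $M_\zeta(\omega)=(\omega+\zeta)/(1+\bar\zeta\omega)$. The next proof views a Toeplitz determinant as a determinant on a model space; see [18] for such determinants.

**Lemma S2.** *Let $\Sigma$ be a continuous function from $\mathbb T$ to the positive definite $r\times r$ matrices, and let $\mathcal T(\Sigma)=[\hat\Sigma(j-l)]_{0\le j,l<s}$. Then $\ell_\Sigma(\zeta)=\log\det\mathcal T(\Sigma\circ M_\zeta)$ is superharmonic in the unit disc.*

*Proof.* Let $e_1,\dots,e_r$ be the standard basis. By a change of variable, $\mathcal T(\Sigma\circ M_\zeta)$ is the Gram matrix, in the $L^2$ space weighted by $\Sigma$, of the functions

$$\sqrt{1-|\zeta|^2}\,(\omega-\zeta)^j(1-\bar\zeta\omega)^{-j-1}e_i,\qquad0\le j<s,\quad1\le i\le r.$$

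They span the same space as the columns $\omega^j(1-\bar\zeta\omega)^{-s}e_i$ of a frame $V$ that is holomorphic in $\bar\zeta$. The change of basis does not depend on $\Sigma$, and $\mathcal T(I)=I$. Hence

$$\ell_\Sigma=\log\det\operatorname{Gram}_\Sigma V-\log\det\operatorname{Gram}_IV.$$

Let $\dot V=\partial_{\bar\zeta}V$, and let $\Pi$ be the orthogonal projection onto the range of $V$. Direct differentiation, with adjoints taken in the weighted space, gives

$$\partial_\zeta\partial_{\bar\zeta}\log\det(V^*V)=\operatorname{tr}\big[(V^*V)^{-1}\dot V^*(I-\Pi)\dot V\big].$$

Define the prediction error matrices $R_j$ by $\xi^{\mathsf H}R_j\xi=\min_P\|\omega^j\xi-P\|_\Sigma^2$, where $P$ ranges over vector polynomials of degree less than $j$. Multiplication by $\omega$ is an isometry, so $R_s\preceq R_{s-1}$.

At $\zeta=0$, the columns of $\dot V$ are $s\omega^{j+1}e_i$. Only those with $j=s-1$ survive $I-\Pi$, and their Gram matrix after projection is $s^2R_s$. By the Schur complement formula, the last diagonal block of $(V^*V)^{-1}$ is $R_{s-1}^{-1}$. Therefore

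$$\partial_\zeta\partial_{\bar\zeta}\ell_\Sigma(0)=s^2\big(\operatorname{tr}(R_{s-1}^{-1}R_s)-r\big)\le0.$$

Rotating the circle does not change the determinant, so $\ell_\Sigma\circ M_{\zeta_0}=\ell_{\Sigma\circ M_{\zeta_0}}$. Conformal maps preserve the sign of the Laplacian, and the inequality follows at every $\zeta_0$. ∎

Let $\mathcal M=\{T(u):u\text{ continuous},\ |u|\le1\}$.

*Step 1: paths in the limit model.* We claim that each $T(u)\in\mathcal M$ is joined to $I$ by a path in $\mathcal M$ on which $\mathcal F\le\mathcal F(T(u))+\varepsilon$.

For sharp pixels, $D_\alpha$ and $D_\beta$ are scalar matrices. Thus $G(T)=-\log\det(I-\rho^2TT^{\mathsf H})$ for some $\rho=\rho(\alpha,\beta)\in(0,1)$. Let $A(\omega_1)$ be the $s\times s$ Toeplitz matrix of $u(\omega_1,\cdot)$, and set

$$\Sigma=\begin{pmatrix}I&\rho A^{\mathsf H}\\ \rho A&I\end{pmatrix}\succ0,\qquad u^\zeta(\omega_1,\omega_2)=u(M_\zeta\omega_1,\omega_2).$$

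Then $G(T(u^\zeta))=-\ell_\Sigma(\zeta)$. This function is subharmonic by Lemma S2, and so is its exponential. By Equation (S1), $\varphi(\zeta)=\mathcal F(T(u^\zeta))$ is superharmonic.

For $|\zeta|=1$, define $u^\zeta(\omega_1,\omega_2)=u(\zeta,\omega_2)$. By dominated convergence, $T(u^\zeta)$ is continuous on the closed disc. The component of $0$ in $\{|\zeta|\le1:\varphi(\zeta)<\varphi(0)+\varepsilon/2\}$ must meet the unit circle. Otherwise $\varphi$ would equal $\varphi(0)+\varepsilon/2$ on its entire boundary, contradicting the minimum principle.

We thus reach a function that does not depend on $\omega_1$. Repeating the argument in $\omega_2$, we reach a constant $c$ with $|c|\le1$. By Equation (S1), $\mathcal F(cI)$ is a nonincreasing function of $|c|$ alone, so we can continue to $c=1$.

*Step 2: approximation on the grid.* Fix $\delta>0$. The following statements hold for large $N$.

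(i) Every element of $\mathcal M$ is within $\delta$ of $T(u_z)$ for some $z\in\mathcal P$. It suffices to treat a finite $\delta/2$-net of $\mathcal M$. For each of its continuous functions $u$, choose independent unimodular cell values with means $u(t_a)$. The mean of the resulting matrix tends to $T(u)$, and its entries have variance $O(1/n)$.

(ii) Any $z,z'\in\mathcal P$ are joined by a path in $\mathcal P$ whose matrices stay within $\delta$ of the segment $[T(u_z),T(u_{z'})]$. We use the Steinitz lemma [19]: vectors of norm at most $R$ that sum to zero in a $D$-dimensional real normed space can be ordered so that all partial sums have norm at most $DR$. Replacing $z_a$ by $z'_a$ changes the matrix by an increment of norm $O_s(1/n)$. Apply the lemma to these increments minus their average, and rotate the entries one at a time in the resulting order.

*Step 3: conclusion.* Choose $\delta$ so that $\mathcal F$ varies by at most $\varepsilon$ over distances of $3\delta$. Given $z$, mollify $u_z$ to obtain an element of $\mathcal M$ within $\delta$ of $T(u_z)$. Take its path from Step 1, and mark points on it at successive distances at most $\delta$. Approximate these points by (i), using $z$ for the first and $x$ for the last, and join the approximants by (ii).

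The matrices of the resulting path stay within $3\delta$ of the original path. Hence $\mathcal F\le\mathcal F(T(u_z))+3\varepsilon$ along it. Lemma S1 gives $B_{F_K}(z)\le5\varepsilon$ for all $z$ simultaneously. Replacing $\varepsilon$ by $\varepsilon/5$ proves the theorem. ∎

### S5. Proof of Theorem 4

Here $sw_1=(\eta,1-\eta,1,\dots,1,1-\eta,\eta)$, with $s-2$ ones. Put $\mathbf e=(1,0)$. For fixed $\alpha,\beta>0$ and $q\in\mathbb Z^2$, define

$$G_q=\sum_p\log\frac{(1+\alpha w_p)(1+\beta w_{p+q})}{1+\alpha w_p+\beta w_{p+q}}=\sum_p\int_0^{w_p}\!\!\int_0^{w_{p+q}}\Lambda\,d\xi'd\xi,\qquad\Lambda=\frac{\alpha\beta}{(1+\alpha\xi+\beta\xi')^2}.$$

**Lemma S3.** *We have $0\le G_q\le G_0$, and $2G_{\mathbf e}>G_{\mathbf e+q}+G_{\mathbf e-q}$ for every $q\ne0$.*

*Proof.* The number $G_q$ is the integral against $\Lambda$ of $\#\{p:w_p>\xi,\ w_{p+q}>\xi'\}$. All rows of the superlevel sets of $w$ are intervals with a common center, and the same holds for columns. The count is therefore even in each coordinate of $q$ and nonincreasing in $|q_1|$ and $|q_2|$. For small $\xi,\xi'$ it equals $(s+2-|q_1|)_+(s+2-|q_2|)_+$. Hence $G_q\le G_0$, and $G_q<G_{\mathbf e}$ whenever $q_1\ne0$ and $q\ne\pm\mathbf e$. This proves the lemma for $|q_1|\ne1$.

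For $|q_1|=1$, we have $G_{\mathbf e+q}+G_{\mathbf e-q}\le G_0+G_{2\mathbf e}$, and

$$2G_{\mathbf e}-G_0-G_{2\mathbf e}=\sum_p\int_{w_{p-\mathbf e}}^{w_p}\int_{w_p}^{w_{p+\mathbf e}}\Lambda\,d\xi'd\xi.$$

The term at the first nonzero entry of each row is positive, because $0<\eta<1-\eta$. This is where crosstalk is needed.

A term is negative only at a strict peak of a row, which occurs only for $s=3$. If the peak has height $h$, the absolute value of this term is the integral of $\Lambda$ over $[(1-\eta)h,h]^2$. The preceding term is the integral over $[\eta h,(1-\eta)h]\times[(1-\eta)h,h]$. It is at least as large, since $1-2\eta\ge\eta$ and $\Lambda$ decreases in $\xi$. ∎

*Step 1: a quadratic comparison.* Let $|u|=1$ and $\delta(u)=(1-|\hat u(\mathbf e)|^2)^{1/2}$. Let $U$ be convolution by $\hat u$, which is unitary on $\ell^2(\mathbb Z^2)$, and extend $D_\alpha,D_\beta$ by zero. The Lieb–Thirring inequality [20] states that $\operatorname{tr}(AB)^l\le\operatorname{tr}(A^lB^l)$ for positive semidefinite matrices and integers $l\ge1$. It applies to the finite-rank operators $D_\beta$ and $UD_\alpha U^*$, giving

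$$G(T(u))=\sum_{l\ge1}\frac1l\operatorname{tr}(D_\beta UD_\alpha U^*)^l\le\sum_{l\ge1}\frac1l\operatorname{tr}(D_\beta^lUD_\alpha^lU^*)=\sum_q|\hat u(q)|^2G_q=:\bar G.$$

Equality holds for $u=\omega_1$, when both sides equal $G_{\mathbf e}$. Since $|\bar G-G_{\mathbf e}|\le G_0\delta^2$, Taylor's theorem gives

$$e^{G(T(u))}\le e^{G_{\mathbf e}}+e^{G_{\mathbf e}}(\bar G-G_{\mathbf e})+\tfrac12e^{G_0}G_0^2\delta^4.$$

To integrate this bound, note that $e^{G_0}d\nu\le(\alpha\beta)^{-3/2}d\alpha\,d\beta$ and

$$G_0\le C\min\{\alpha\beta,\log(1+\alpha),\log(1+\beta)\}\le C'\min(\alpha,\alpha^{1/8})\min(\beta,\beta^{1/8}).$$

Thus $\int e^{G_0}(G_0+G_0^2)\,d\nu<\infty$. With $\Gamma_q=\int e^{G_{\mathbf e}}G_q\,d\nu$, Equation (S1) yields

$$\mathcal F(T(u))-\mathcal F(T(\omega_1))\ge2\sum_q|\hat u(q)|^2(\Gamma_{\mathbf e}-\Gamma_q)-C''\delta^4. \tag{S2}$$

The sequence $\Gamma$ has finite support, so Lemma S3 gives

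$$\lambda:=\inf_{q\ne0}\big[\Gamma_{\mathbf e}-\tfrac12(\Gamma_{\mathbf e+q}+\Gamma_{\mathbf e-q})\big]>0.$$

*Step 2: local growth.* After a global phase change, write $u=\omega_1(1+v)$ with $1+\hat v(0)=|\hat u(\mathbf e)|$. Then

$$\sum_{q\ne0}|\hat v(q)|^2=\delta^2,\qquad v+\bar v=-|v|^2,\qquad\int|v|^2=2(1-|\hat u(\mathbf e)|)\le2\delta^2.$$

For $q\ne0$, it follows that $|\hat v(q)+\overline{\hat v(-q)}|\le2\delta^2$, and so $\big||\hat v(q)|^2-|\hat v(-q)|^2\big|\le4\delta^3$. The sum in Equation (S2) equals $\sum_{q\ne0}|\hat v(q)|^2(\Gamma_{\mathbf e}-\Gamma_{\mathbf e+q})$. Symmetrizing in $q$ shows that it is at least $\lambda\delta^2-2\delta^3\sum_q\Gamma_q$. Hence there is $\delta_0\in(0,1/10]$ such that

$$\mathcal F(T(u))\ge\mathcal F(T(\omega_1))+c_0\quad\text{whenever }\delta(u)=\delta_0,\qquad c_0=\lambda\delta_0^2.$$

*Step 3: the barrier.* If $\|z-z^\circ\|\le r\sqrt n$, then $\|u_z-\omega_1\|_{L^2}\le r+O(1/N)$. For small $r$ and large $N$, we therefore have $\delta(u_z)<\delta_0$ and $\mathcal F(T(u_z))\le\mathcal F(T(\omega_1))+c_0/4$.

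Apply Lemma S1 with $\varepsilon=c_0/8$. Every $z'\in\mathcal P$ with $\delta(u_{z'})=\delta_0$ then satisfies $F_K(z')\ge F_K(z)+c_0/2$. The solutions $e^{i\theta}x$ have $\delta=1$, so every path to them crosses this set. This proves (a).

*Step 4: the iteration.* Write $\frac n2F_K(z)=\frac12\|z\|^2-h(z)+\frac n2$, where $h$ is convex. The next iterate is the entrywise normalization of

$$y=(1-\gamma/2)z+(\gamma/2)\xi,\qquad\xi\in\partial h(z).$$

Rotate each $z_a$ to its next value along a shortest arc. Every point $z'$ of this path has $\operatorname{Re}y^{\mathsf H}(z'-z)\ge0$. Since $\operatorname{Re}z^{\mathsf H}(z'-z)\le0$ and $0<\gamma\le2$, we obtain $\operatorname{Re}\xi^{\mathsf H}(z'-z)\ge0$. Therefore $h(z')\ge h(z)$ and $F_K(z')\le F_K(z)$.

The iterates thus lie on a continuous path along which the loss never exceeds its initial value. By Step 3, this path remains in $\{\delta<\delta_0\}$, where $|x^{\mathsf H}z'|/n=|\hat u_{z'}(0)|\le\delta<1/10$. This proves (b). ∎

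### S6. Proof of Proposition 5

On the diagonal, Equation (6) describes a ring of $N$ oscillators. Its coupling at offset $l$ is proportional to $\sum_qA_qe^{2\pi iql/N}$, where $A$ is the autocorrelation of $(1,2,\dots,s,\dots,2,1)$. The sequence $A$ is even, nonincreasing in $|q|$, and supported in $|q|\le2s-2<N/2$.

The state $z^\circ$ is critical by symmetry. Its Hessian eigenvalues are a positive constant times $2A_1-A_{1+k}-A_{1-k}$, with indices modulo $N$. For $k=\pm1$, this is the sum of products of consecutive increments of the triangular sequence, namely $2s-3>0$. In particular, $A_1>A_2$. For every other $k\ne0$, neither $1+k$ nor $1-k$ is zero modulo $N$, and they are not both in $\{\pm1\}$ because $N\ge8$. All eigenvalues except that of the global phase are therefore positive. ∎
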